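# Separating Sub- and Supermodular Functions on Arbitrary Finite Lattices

Claude

*Autonomous unpublished manuscript*

Let $b$ be submodular and $p$ supermodular on a finite lattice with $N$ irreducible elements, both integer-valued and bounded by $M$ in absolute value. A separation theorem is proved without any assumption on the lattice: if $p\le b$, then some member of a fixed family of $(2M)^{O(N^6)}$ integer-valued functions lies between them. Such a function, or a violation of $p\le b$, is found by a number of calls polynomial in $N$ and $\log M$ to oracles comparing $b$ or $p$ with an arbitrary given function. The computation between calls is not counted. If only function values are available, however, then on some lattices $2^{\Omega(N)}$ of them are needed, even to certify that $p\le b$. This bound is optimal up to the constant in the exponent. It also applies to submodular minimization on lattices and to the feasibility of Hoffman–Schwartz lattice polyhedra.

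## 1. INTRODUCTION

Frank's discrete separation theorem [3] concerns integer-valued functions $p\le b$ on a ring family, with $p$ supermodular and $b$ submodular. It provides an integer-valued modular function $m$ with $p\le m\le b$. In [4] Frank computed $m$ by polynomially many calls to two oracles, one for $b$ and one for $p$, and used it to find feasible vectors of Edmonds–Giles polyhedra. He closed by pointing to the lattice polyhedra of Hoffman and Schwartz [9] as a model apparently beyond this theory. Their constraints are indexed by an arbitrary finite lattice, whereas ring families are distributive.

Several parts of the theory have since been extended. Fujishige and Peis [6] reduced lattice polyhedra of modular characteristic to Edmonds–Giles polyhedra. Krokhin and Larose [10] minimized submodular functions on powers of certain nondistributive lattices. Diamonds were treated by Kuivinen [11] and by Fujishige, Király, Makino, Takazawa, and Tanigawa [5]. Recently Mizutani [14] gave a strongly polynomial algorithm for products of explicitly given modular lattices. Hamada and Hirai [8] minimized certain sums on modular lattices in pseudopolynomial time by treating the summands one at a time.

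Each of these results requires special structure. On a general lattice even the statement of the separation theorem fails. Let $b$ be the indicator of $x\ne0$ and $p$ the indicator of $x=1$. No constant separates them, and on the partition lattice of a four-element set every modular function is constant.

Our aim is to determine what remains true on every finite lattice. We measure a lattice by the number $N$ of its join- and meet-irreducible elements. These describe the lattice completely and play the role of the ground set of a ring family.

The first answer is that separation survives. For integer values bounded by $M$, a separating function can always be specified by $O(N^6\log 2M)$ bits (Theorem 1 and its corollary). It is found by polynomially many calls to oracles that each involve only one of the two functions. These oracles accept arbitrary comparison functions, so they are stronger than those of [4], and only the calls are counted. If an additive error $\varepsilon$ is allowed, the separating function can be written explicitly in terms of lattice polynomials, with size polynomial in $N$ and $M/\varepsilon$ (Theorem 2). On a distributive lattice this expression is a modular function.

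The second answer is that efficient computation from function values does not survive. On suitable lattices, deciding whether $p\le b$ takes $2^{\Omega(N)}$ evaluations, even for monotone functions (Theorem 3). Thus there is no subexponential algorithm for submodular minimization on general lattices, and no good characterization based on function values. Theorem 3 makes no assertion about products of small lattices.

Section 3 proves a law of large numbers for uncrossing, on which the separation theorems of Sections 4 and 5 rest. Section 6, which is independent of these, contains the lower bound. Section 7 returns to lattice polyhedra.

## 2. PRELIMINARIES

Throughout, $L$ is a finite lattice with least element $0$ and greatest element $1\ne0$. Its *height* $h$ is the maximum length of a chain. We write $N$ for the number of join-irreducible elements plus the number of meet-irreducible elements. An element is determined by the join-irreducibles below it, and also by the meet-irreducibles above it. Hence $h\le N/2$ and $|L|\le2^{N/2}$.

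A function $f:L\to\mathbb R$ is *submodular* if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y$. It is *supermodular* if $-f$ is submodular, and *modular* if it is both. For $c'\le c$, submodularity on the pair $x\wedge c,\ c'$ gives

$$f((x\wedge c)\vee c')-f(c')\le f(x\wedge c)-f(x\wedge c').\tag{1}$$

We use two standard inequalities [2]. Suppose that a function $F$ of $k$ independent random variables is given, and let $F^{(j)}$ be its value after the $j$th variable is resampled. The Efron–Stein inequality says that

$$\operatorname{Var}F\le\tfrac12\sum_j\mathbb E(F-F^{(j)})^2.$$

McDiarmid's inequality says that, if changing one variable changes $F$ by at most $c$, then each of the events $F\ge\mathbb EF+\gamma$ and $F\le\mathbb EF-\gamma$ has probability at most $\exp(-2\gamma^2/(kc^2))$.

## 3. SORTING IN A LATTICE

For a nonincreasing sequence $y=(y_t:t\in\mathbb Z)$ in $L$ and $x\in L$, define

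$$(T_xy)_t=(x\wedge y_{t-1})\vee y_t.$$

Since $y_t\le(T_xy)_t\le y_{t-1}$, the new sequence is again nonincreasing. Start with the sequence equal to $1$ for $t\le0$ and to $0$ for $t\ge1$, and apply $T_{x_1},\dots,T_{x_k}$ in this order. The result $y$ equals $1$ for $t\le0$ and $0$ for $t>k$. We call $y_1\ge\dots\ge y_k$ the *sorted list* of $x_1,\dots,x_k$. This is insertion sort, studied for distributive lattices by Gerlach [7]. In general the result depends on the order of insertion.

LEMMA 1. *If $f$ is submodular, then $\sum_{t=1}^kf(y_t)\le\sum_{t=1}^kf(x_t)$.*

*Proof.* Let $y$ be the sequence after $j-1$ insertions and let $y'=T_{x_j}y$. By (1),

$$f(y'_t)-f(y_t)\le f(x_j\wedge y_{t-1})-f(x_j\wedge y_t).$$

Sum over $t=1,\dots,j$. Since $y_0=1$ and $y_j=0$, we obtain $\sum_{t=1}^{j}f(y'_t)\le\sum_{t=1}^{j-1}f(y_t)+f(x_j)$. Induction completes the proof. ∎

The next lemma shows that one input has little influence on the sorted list. An *upper set* is a subset of $L$ closed under passing to larger elements.

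LEMMA 2. *Fix all the inputs except $x_j$, and let $U\ne\varnothing,L$ be an upper set. There is an integer $q$, $0\le q<k$, not depending on $x_j$, such that $y_1,\dots,y_q\in U$ and $y_{q+2},\dots,y_k\notin U$.*

*Proof.* The sequence $T_xy$ is monotone in both $x$ and $y$. The operator $T_0$ is the identity, $T_1$ is the shift, and every $T_x$ commutes with the shift. Let $z$ be the final sequence for $x_j=0$. The final sequence for $x_j=1$ is then the shift of $z$. Consequently

$$z_t\le y_t\le z_{t-1}$$

for every value of $x_j$. Take for $q$ the last index with $z_q\in U$. As $z_0=1$ and $z_k=0$, we have $0\le q<k$. ∎

LEMMA 3. *Let $x_1,\dots,x_k$ be drawn independently from a distribution $\mu$ on $L$. There is a maximal chain $C$, depending only on $\mu$ and $k$, such that the expected number of indices $t\in\{1,\dots,k\}$ with $y_t\notin C$ is at most $(h+1)\sqrt{8k}$.*

*Proof.* Let $\nu(c)$ be the multiplicity of $c$ in the sorted list. It is the number of terms $\ge c$ minus the number of terms $>c$. By Lemma 2, changing one input changes each of these two numbers by at most $1$, and so changes $\nu(c)$ by at most $2$. The vector $\nu$ is supported on a chain, so at most $2(h+1)$ of its coordinates change. The squared Euclidean length of the change is therefore at most $8(h+1)$.

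Let $\nu'$ be an independent copy of $\nu$. The Efron–Stein inequality yields

$$\mathbb E\|\nu-\nu'\|^2=2\sum_c\operatorname{Var}\nu(c)\le8k(h+1).$$

Fix an outcome of $\nu'$ for which the expectation over $\nu$ satisfies this bound. Let $C$ be a maximal chain containing its support. The number of terms outside $C$ is

$$\sum_{c\in C}(\nu'(c)-\nu(c))\le\sqrt{h+1}\,\|\nu-\nu'\|.$$

Taking expectations proves the lemma. ∎

## 4. SEPARATION THEOREM

It is convenient to treat any number of submodular functions $f_1,\dots,f_s$. We assume an oracle for the following task.

(B) Given $i$ and $z:L\to\mathbb R$, find an $x$ with $f_i(x)<z(x)$, or report that none exists.

Minimizing $f_i-z$ accomplishes this.

THEOREM 1. *Let $f_1,\dots,f_s$ be integer-valued submodular functions on $L$ with $f_i\ge-M$, where $M\ge1$. A deterministic algorithm making*

$$O(s^4h^4\log|L|\,\log(2sM))$$

*calls to* (B)*, with unrestricted computation between calls, finds either an element $c$ with $\sum f_i(c)<0$ or integer-valued functions $m_i\le f_i$ with $\sum m_i\ge0$.*

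The algorithm maintains functions $\ell_i\le f_i$ and reduces the *deficit* $d=-\sum\ell_i$. Put

$$k=512(h+1)^2,\qquad\sigma=\frac1{4sk}.$$

A call to (B) can be confined to a subset of $L$ by setting $z=-M$ elsewhere. All choices below are made by a fixed rule.

**ALGORITHM FOR SEPARATION ON A LATTICE**

**Input.** $L$, $M$, and oracle (B) for $f_1,\dots,f_s$.

**Output.** An element $c$ or functions $m_1,\dots,m_s$ as in Theorem 1.

**Step 0.** Set $\ell_i:=-M$ for every $i$.

**Step 1.** Set $S:=\max d$. If $S<1$, output $m_i=\lceil\ell_i\rceil$ and HALT. Otherwise set $\theta:=S/(4s)$.

**Step 2.** Set $X:=\{x:d(x)>S-\theta\}$. If $X=\varnothing$, go to Step 1. Otherwise store the functions $z_i:=\ell_i+\theta$, and let $C$ be the chain of Lemma 3 for the uniform distribution on $X$.

**Step 3.** While some $c\in C$ has $d(c)>S/4$, use (B) to look for an $i$ with $f_i(c)\ge\ell_i(c)+\theta$. If there is one, increase this $\ell_i(c)$ by $\theta$. If there is none, output $c$ and HALT.

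**Step 4.** Call $(x_1,\dots,x_k)\in X^k$ *$i$-good* if its sorted list satisfies

$$\sum_t\ell_i(y_t)\ge\sum_tz_i(x_t).\tag{2}$$

Choose $i$ with the most $i$-good sequences. Let $P(x_1,\dots,x_j)$ be the proportion of $i$-good sequences among the members of $X^k$ beginning with $x_1,\dots,x_j$. Set $j:=0$.

**Step 5.**

5.1. Set $R:=\{x\in X:P(x_1,\dots,x_j,x)\ge P(x_1,\dots,x_j)-\sigma\}$.

5.2. Use (B) to look for $x\in R$ with $f_i(x)<z_i(x)$. If one is found, set $x_{j+1}:=x$, increase $j$ by one, and go to 5.1.

5.3. Otherwise set $\ell_i(x):=\max(\ell_i(x),z_i(x))$ for all $x\in R$, and go to Step 2.

Step 5 is a simple form of the fingerprint argument used for hypergraph containers [1, 16].

LEMMA 4. *For the index chosen in Step 4, the proportion of $i$-good sequences is at least $1/(2s)$.*

*Proof.* We have $(h+1)\sqrt{8k}=k/8$. By Lemma 3 and Markov's inequality, at least half the sequences in $X^k$ have at most $k/4$ sorted terms outside $C$. Consider such a sequence. After Step 3 we have $d\le S/4$ on $C$, and $d\le S$ everywhere. Hence

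$$\sum_i\sum_t\ell_i(y_t)=-\sum_td(y_t)\ge-kS/2.$$

For $x\in X$, the definitions in Step 2 give

$$\sum_iz_i(x)<-(S-\theta)+s\theta\le-S/2.$$

Thus (2) holds for at least one $i$, and the lemma follows. ∎

LEMMA 5. *In Step 5 the index $j$ never reaches $k$, and every set $R$ formed there has at least $\sigma|X|$ elements.*

*Proof.* By Lemma 4 and the choice of $R$,

$$P(x_1,\dots,x_j)\ge\frac1{2s}-j\sigma\ge\frac1{4s}.$$

If $j$ reached $k$, this would make $(x_1,\dots,x_k)$ an $i$-good sequence. Every increase of $\ell_i$ is justified by an oracle answer, so $\ell_i\le f_i$. Lemma 1 would now give

$$\sum_tf_i(x_t)\ge\sum_tf_i(y_t)\ge\sum_t\ell_i(y_t)\ge\sum_tz_i(x_t),$$

contrary to the choice of the $x_t$.

For the second assertion write $P=P(x_1,\dots,x_j)\ge\sigma$. This number is the average of $P(x_1,\dots,x_j,x)$ over $x\in X$. The terms are at most $1$ on $R$ and less than $P-\sigma$ elsewhere. Therefore $P\le|R|/|X|+P-\sigma$. ∎

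*Proof of Theorem 1.* If the algorithm halts in Step 3, then

$$\sum f_i(c)<-d(c)+s\theta<0.$$

If it halts in Step 1, then $m_i\le f_i$ by integrality. Also $\sum m_i\ge-d>-1$, so $\sum m_i\ge0$.

Call the work between two executions of Step 1 a *phase*. The deficit never increases, and Step 5.3 brings it down to at most $S-\theta$ on all of $R$. By Lemma 5, each pass through Steps 2–5 multiplies $|X|$ by at most $1-\sigma$. A phase therefore has at most $1+4sk\ln|L|$ passes.

Each phase multiplies $S$ by at most $1-1/(4s)$, and initially $S=sM$. So there are at most $1+4s\ln(sM)$ phases.

In one pass, Step 3 treats each element of $C$ at most $3s$ times and makes at most $3s^2(h+1)$ calls. Step 5 makes at most $k$ calls. Multiplying these bounds gives the theorem. ∎

COROLLARY (Separation theorem for lattices). *For every finite lattice $L$ and every $M\ge1$ there is a family $\mathscr F$ of integer-valued functions on $L$, with*

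$$|\mathscr F|\le(2M)^{O(h^4\log^2|L|)}\le(2M)^{O(N^6)},$$

*having the following property. For supermodular $p$ and submodular $b$ with integer values in $[-M,M]$, we have $p\le b$ if and only if $p\le m\le b$ for some $m\in\mathscr F$.*

*Proof.* Apply the algorithm to $f_1=b$ and $f_2=-p$. If $p\le b$, its output satisfies $p\le-m_2\le m_1\le b$. The run is determined by the oracle answers, and each call has at most $|L|+1$ possible answers. Let $\mathscr F$ consist of all possible outputs $m_1$. ∎

On a distributive lattice, Frank's theorem allows $\mathscr F$ to consist of the at most $(2M+1)^{h+1}$ modular functions with integer values in $[-M,M]$. Dropping distributivity thus keeps the exponent polynomial. The proof also shows that two parties, one knowing $b$ and the other $p$, can decide whether $p\le b$ by exchanging $O(h^4\log^2|L|\log2M)$ bits.

## 5. THE FORM OF A SEPARATING FUNCTION

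Let $\pi(x)$ be computed from $x$ and constants of $L$ by a sequence of meets and joins, in which intermediate results may be reused. Suppose that all values of $\pi$ lie in $\{c',c\}$, where $c$ covers $c'$. We call the indicator of $\pi(x)=c$ a *test*. Its *length* is the number of operations used. On a distributive lattice $\pi$ preserves meets and joins, so every test is modular.

THEOREM 2. *Let $p\le b$ be real-valued functions on $L$, with $p$ supermodular, $b$ submodular, and $|b|\le M$. For $0<\varepsilon\le M$ there is a function $m$ with*

$$p-\varepsilon\le m\le b+\varepsilon$$

*which is a constant plus a linear combination of $O(h^3(M/\varepsilon)^2\log|L|)$ tests, each of length $O(h^8(M/\varepsilon)^4)$.*

For integer-valued $p,b$ and $\varepsilon<1/2$, rounding $m$ gives exact separation. For distributive $L$, letting $\varepsilon\to0$ recovers the real-valued form of Frank's theorem.

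*Proof.* Put $k=\lceil128(h+1)^4M^2/\varepsilon^2\rceil$. For a maximal chain $0=c_0<c_1<\dots<c_e=1$ write $\Delta_l=b(c_l)-b(c_{l-1})$. An *elementary sum* is a function $\sum_l\Delta_l\tau_l$, where the $\Delta_l$ come from some maximal chain and the $\tau_l$ are any tests of length at most $k(k+1)+2$. There are finitely many elementary sums, and each is bounded by $2hM$ in absolute value.

Let $Q$ be the set of functions $\varphi\le b$ that are a constant plus a convex combination of elementary sums. Then $Q$ is a polyhedron.

*Claim.* For every distribution $\mu$ on $L$ there is a $\varphi\in Q$ with $\mathbb E_\mu\varphi\ge\mathbb E_\mu p-\varepsilon/2$.

*Proof.* Take the chain $C=\{c_0,\dots,c_e\}$ of Lemma 3. Let $\tau_l$ be the indicator of $(x\wedge c_l)\vee c_{l-1}=c_l$, and form the greedy function (compare [11, 14])

$$g=b(0)+\sum_l\Delta_l\tau_l.$$

Summing (1) along $C$ shows that $g\le b$. Equality holds on $C$, and $b-g\le2(h+1)M$ everywhere.

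Define $F(x_1,\dots,x_k)=\sum_tg(y_t)$. By Lemma 1,

$$F(x_1,\dots,x_k)\le\sum_tb(x_t).\tag{3}$$

Let $F_j(x_1,\dots,x_j)$ be the expectation of $F$ when the remaining arguments are drawn independently from $\mu$. Lemma 3, the inequality $b\ge p$, and Lemma 1 for $-p$ give

$$F_0\ge\mathbb E\sum_tb(y_t)-2(h+1)^2M\sqrt{8k}\ \ge\ k(\mathbb E_\mu p-\varepsilon/2).$$

There are $j<k$ and $x_1,\dots,x_j\in L$ such that the function

$$\varphi(x)=F_{j+1}(x_1,\dots,x_j,x)-F_j(x_1,\dots,x_j)+F_0/k$$

satisfies $\varphi\le b$. Otherwise we could successively choose violating elements $x_1,\dots,x_k$, and adding the $k$ violated inequalities would contradict (3). Clearly $\mathbb E_\mu\varphi=F_0/k$.

Finally, fix all arguments of $F$ but one. Each $\tau_l$ is the indicator of an upper set containing $1$ but not $0$. By Lemma 2, $\sum_t\tau_l(y_t)=q_l+\tau_l(y_{q_l+1})$ for a constant $q_l$. The last term is a test of length at most $k(k+1)+2$ in the free argument. Thus $F$ is a constant plus an elementary sum in that argument. Averaging shows that $\varphi\in Q$. ∎

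By the claim and Farkas' lemma, a single $\varphi\in Q$ satisfies $\varphi\ge p-\varepsilon/2$ everywhere. Replace its convex combination by the average of $O(h^2(M/\varepsilon)^2\log|L|)$ independent samples from that combination. By McDiarmid's inequality and a union bound over $L$, with positive probability no value changes by more than $\varepsilon/2$. This gives $m$. ∎

## 6. AN EXPONENTIAL LOWER BOUND

Call $(p,b)$ a *monotone pair* if $p$ is supermodular, $b$ is submodular, and both are nondecreasing.

THEOREM 3. *There are constants $\alpha,\beta>0$ such that, for every sufficiently large $N$, some lattice $L$ with at most $N$ irreducibles has the following properties. All functions here have integer values in $[0,\beta N]$.*

(a) *There is a monotone pair $p_0\le b_0$ such that, for every set of at most $2^{\alpha N}$ elements, some monotone pair $(p,b)$ agrees with $(p_0,b_0)$ on that set and has $\max(p-b)\ge\alpha N$.*

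(b) *Every randomized algorithm that decides from evaluations whether a monotone pair satisfies $p\le b$, with error probability at most $1/3$, needs at least $2^{\alpha N}$ evaluations in the worst case.*

Since $|L|\le2^{N/2}$, only the constant $\alpha$ can be improved. We make no attempt to optimize it.

We hide a local decrease in a truncated submodular function, as Svitkina and Fleischer [18] did for constrained problems on sets. The main task is to find a lattice on which this can be done both in the given order and in the reversed order, at the same hidden element.

**The lattice.** Put $r=2^{14}$. Fix $D\ge r^2$ such that $D-1$ is a prime congruent to $1$ modulo $4$. For every prime $q\equiv1\pmod{4(D-1)}$, Lubotzky, Phillips, and Sarnak [13] construct a connected $D$-regular graph $G=(V,E)$ on $n=q(q^2-1)/2$ nodes. Its girth is at least $2\log_{D-1}q$ and its second eigenvalue is at most $2\sqrt{D-1}$. Take $q$ so large that the girth is at least $2r$ and $n\ge4r$. By the eigenvalue bound, the set $E(Z)$ of edges induced by $Z\subseteq V$ satisfies

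$$|E(Z)|\le\frac{D|Z|^2}{2n}+\sqrt D\,|Z|.\tag{4}$$

For $\varnothing\ne B\subseteq V$, let $t(B)$ be the least number of edges in a subtree of $G$ containing $B$. Call $B$ *small* if $t(B)<r$. A small set has at most $r$ nodes, and its nonempty subsets are small.

Adjoin a new point $\infty$. In a partition of $V\cup\{\infty\}$, call the blocks not containing $\infty$ *ordinary*. Let $L$ consist of the partitions whose ordinary blocks are all small, ordered by refinement. This is a lattice. The meet is the common refinement. The join is obtained from the usual join of partitions by merging every ordinary block that is not small into the block of $\infty$.

Every element of $L$ is a join of atoms, and an atom has a single nonsingleton block, of size two. Every element is also a meet of two-block partitions in $L$. There are $O(n)$ small sets, because $D$ and $r$ are fixed. Hence $L$ has $O(n)$ irreducibles.

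For $x\in L$, let $I(x)\subseteq V$ be the set of nodes in the block of $\infty$. Let $Z(x)\subseteq V$ be the set of nodes in nonsingleton blocks.

**Two submodular functions.** Put $w(B)=1-t(B)/r$ for small $B$, and $w(B)=0$ for all other nonempty subsets of $V\cup\{\infty\}$. Define

$$u(x)=n-\sum_{B\text{ a block of }x}w(B).$$

Then $u(0)=0$ and $u\le2$ on atoms. Since $w\le1$,

$$u(x)\ge|I(x)|,\qquad u(x)\ge|Z(x)|/2.\tag{5}$$

LEMMA 6. *The function $u$ is nondecreasing and submodular.*

*Proof.* The function $w$ is nonnegative and nonincreasing, so $u$ is nondecreasing. We first show that

$$w(B)+w(B')\le w(B\cap B')+w(B\cup B')\quad\text{if }B\cap B'\ne\varnothing.\tag{6}$$

If one term on the left vanishes, this follows from monotonicity. Otherwise take smallest trees containing $B$ and $B'$. Their union is connected and has fewer than $2r$ edges, so it is a tree. Their intersection is then a tree as well. Thus $t(B\cap B')+t(B\cup B')\le t(B)+t(B')$. As $w\ge1-t/r$ on nonempty subsets of $V$, (6) follows.

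The passage from (6) to partitions is standard (see [15]), and we include it. Let $Y$ be a block of the usual join of $x$ and $y$. List the blocks of $x$ and of $y$ inside $Y$ as $B_1,B_2,\dots$, a common block appearing twice. Choose the order so that each $B_i$, $i>1$, meets an earlier block $B_{i'}$. Put $Y_i=B_1\cup\dots\cup B_i$. By (6) and monotonicity,

$$w(Y_{i-1})+w(B_i)\le w(Y_i)+w(B_{i'}\cap B_i).$$

The sets $B_{i'}\cap B_i$ are distinct blocks of $x\wedge y$. Summing over $i$, we find that $\sum w(B_i)$ is at most $w(Y)$ plus the total weight of the blocks of $x\wedge y$ in $Y$. Now sum over $Y$. Passing from the usual join to $x\vee y$ merges only blocks of weight zero, so $u$ is submodular. ∎

The second function is a rational version of entropy. Choose rational numbers $\lambda(1),\dots,\lambda(r)$ satisfying the following conditions.

(i) $0=\lambda(1)\le\lambda(2)\le\dots\le\lambda(r)\le11$, and $\lambda(2)\ge1/2$.

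(ii) $i(\lambda(j)-\lambda(i))\le j-i$ for $1\le i\le j\le r$.

(iii) For any two partitions of a set $Y$ with $1\le|Y|\le r$, whose blocks containing $v$ are denoted by $B_v$ and $B'_v$,

$$\sum_{v\in Y}\bigl(\lambda(|B_v|)+\lambda(|B'_v|)-\lambda(|B_v\cap B'_v|)\bigr)\le|Y|\lambda(|Y|).$$

These are finitely many rational linear inequalities, so it suffices to exhibit a real solution. The natural logarithm is one. Condition (i) is clear, and (ii) follows from $\ln\xi\le\xi-1$. The same inequality gives (iii), because

$$\sum_{v\in Y}\frac{|B_v||B'_v|}{|Y|\,|B_v\cap B'_v|}=\sum_{B\cap B'\ne\varnothing}\frac{|B||B'|}{|Y|}\le|Y|.$$

Put $\psi_x(v)=\lambda(|B|)$ if $v$ lies in the ordinary block $B$ of $x$, and $\psi_x(v)=24$ if $v\in I(x)$. Define

$$u^*(x)=\sum_{v\in V}(24-\psi_x(v)).$$

By (i),

$$n-|I(x)|\le u^*(x)\le24(n-|I(x)|).\tag{7}$$

LEMMA 7. *The function $u^*$ is nonincreasing and submodular.*

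*Proof.* Monotonicity follows from (i). Put $\chi=\psi_x+\psi_y-\psi_{x\wedge y}$. We must show that $\sum_v\chi(v)\le\sum_v\psi_{x\vee y}(v)$. On each ordinary block of $x\vee y$ this is (iii). It remains to show that $\chi$ has average at most $24$ on $I(x\vee y)$.

On $I(x)\cap I(y)$ we have $\chi=24$. Outside $I(x)\cup I(y)$ we have $\chi\le22$.

Consider an ordinary block $B$ of $y$ with $j$ nodes, $i\ge1$ of which lie in $I(x)$. Then $B\subseteq I(x\vee y)$. On those $i$ nodes, $\chi=24+\lambda(j)-\lambda(i)$. By (ii), their total excess over $24$ is at most $j-i$. Pay for it by charging one unit to each of the other $j-i$ nodes of $B$. Do the same with $x$ and $y$ interchanged.

Only nodes outside $I(x)\cup I(y)$ are charged, and each is charged at most twice. The average is therefore at most $24$. ∎

LEMMA 8. *Let $f$ be a nondecreasing submodular function on a lattice, let $a$ be an element, and let $K,K'$ be real numbers. Then*

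$$x\mapsto\min\{f(x),\ K,\ K'+f(x\vee a)-f(a)\}$$

*is nondecreasing and submodular.*

*Proof.* We use the known fact (see [12]) that $\min(f_1,f_2)$ is submodular if $f_1,f_2$ are submodular and $f_1-f_2$ is nondecreasing. Its proof works on any lattice. The only nontrivial case is settled by

$$f_1(x)+f_2(y)\ge(f_1-f_2)(x)+f_2(x\wedge y)+f_2(x\vee y)\ge f_1(x\wedge y)+f_2(x\vee y).$$

The function $f(x\vee a)$ is nondecreasing. It is submodular because $(x\wedge y)\vee a\le(x\vee a)\wedge(y\vee a)$. For $x\le y$, submodularity and monotonicity give

$$f(y)+f(x\vee a)\ge f(y\vee a)+f(x),$$

so $f(x)-f(x\vee a)$ is nondecreasing. Apply the fact to the first and third terms of the minimum, and then to the result and the constant $K$. ∎

**The hidden element.** Put $K=n/r$ and $\gamma=K/r$. For $a\in L$ define

$$\begin{aligned}
b_0(x)&=\min\{u(x),K\},\\
p_0(x)&=K-\min\{u^*(x),K\},\\
b_a(x)&=\min\{u(x),\ K,\ 9\gamma+u(x\vee a)-u(a)\},\\
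p_a(x)&=K-\min\{u^*(x),\ K,\ K-10\gamma+u^*(x\wedge a)-u^*(a)\}.
\end{aligned}$$

Apply Lemma 8 to $u$ on $L$ and to $u^*$ on the dual lattice. It shows that $(p_a,b_a)$ is a monotone pair, and with large $K'$ it shows the same for $(p_0,b_0)$. All values lie in $[0,K]$.

By (5) and (7), $u+u^*\ge n\ge2K$. So at each element either $b_0=K$ or $p_0=0$, and hence $p_0\le b_0$. In contrast,

$$b_a(a)\le9\gamma,\qquad p_a(a)\ge10\gamma.\tag{8}$$

We choose $a$ at random. Mark each edge of $G$ independently with probability $1/(4D)$. Let $A$ consist of the marked edges adjacent to no other marked edge. Then $A$ is a matching, and each edge belongs to it with probability between $1/(8D)$ and $1/(4D)$. Let $a\in L$ have the edges of $A$ as its nonsingleton blocks.

For a fixed $E'\subseteq E$, changing one mark changes $|A\cap E'|$ by at most $2$. By McDiarmid's inequality, this number deviates from its mean by $\gamma$ or more in a prescribed direction with probability at most

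$$\eta=\exp\bigl(-n/(Dr^4)\bigr).$$

LEMMA 9. *For each fixed $x\in L$, we have $b_a(x)=b_0(x)$ with probability at least $1-\eta$.*

*Proof.* Joining an atom increases $u$ by at most $2$. By joining the atoms below $x$ one at a time, we find $x'\le x$ with

$$b_0(x)\le u(x')\le K+2\le3K/2.$$

The element $x'$ does not depend on $a$. Put $Z=Z(x')$. By (5), $|Z|\le3K$. By (4),

$$\mathbb E|A\cap E(Z)|\le\frac{|Z|^2}{8n}+\frac{|Z|}{4\sqrt D}\le\frac98\gamma+\frac34\gamma<2\gamma.$$

Thus $|A\cap E(Z)|\le3\gamma$ with probability at least $1-\eta$. Assume that this holds.

Join the edges of $A$ to $x'$ one at a time. As $A$ is a matching, a node outside $Z$ remains a singleton until its own edge is joined. There are three cases.

1. An edge with no end in $Z$ increases $u$ by exactly $1+1/r$.
2. An edge with one end in $Z$ attaches a singleton $v$ to a block $B$. It increases $u$ by $1+w(B)-w(B\cup\{v\})\ge1$. There are at most $|Z|$ such edges.
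3. An edge inside $Z$ does not decrease $u$.

Since $u(a)=(1+1/r)|A|$, it follows that

$$u(x\vee a)\ge u(x'\vee a)\ge u(x')+u(a)-\frac{|Z|}r-2|A\cap E(Z)|\ge b_0(x)+u(a)-9\gamma.$$

The third term in the definition of $b_a(x)$ is therefore at least $b_0(x)$. ∎

LEMMA 10. *For each fixed $x\in L$, we have $p_a(x)=p_0(x)$ with probability at least $1-\eta$.*

*Proof.* Let $E_x$ be the set of edges whose ends lie in different blocks of $x$. An ordinary block $B$ has at most $r$ nodes and so induces a forest. At least $(D-2)|B|$ edges leave it. By (7),

$$|E_x|\ge\frac{D-2}2(n-|I(x)|)\ge\frac D{96}u^*(x).$$

Hence $|A\cap E_x|\ge u^*(x)/768-\gamma$ with probability at least $1-\eta$. Assume that this holds.

The partition $x\wedge a$ arises from $a$ by splitting the edges of $A\cap E_x$. Therefore

$$u^*(x\wedge a)-u^*(a)=2\lambda(2)|A\cap E_x|\ge|A\cap E_x|.$$

Since $11\gamma\le K/768$, the third term in the minimum defining $p_a(x)$ is at least

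$$\frac{767}{768}K+\frac1{768}u^*(x)\ge\min\{K,u^*(x)\}.$$

So this term does not affect the minimum. ∎

*Proof of Theorem 3.* By Lemmas 9 and 10, the pairs $(p_a,b_a)$ and $(p_0,b_0)$ agree on any $T$ prescribed elements with probability at least $1-2T\eta$. If $T<1/(2\eta)$, some choice of $a$ gives agreement. By (8), $\max(p_a-b_a)\ge\gamma=n/r^2$.

Now consider an algorithm making at most $T$ evaluations. Fix its random choices and run it on $(p_0,b_0)$. With probability at least $1-2T\eta$ over $a$, its run on $(p_a,b_a)$ is identical. The correct answers on the two pairs differ. Averaging over the random choices, we see that error probability at most $1/3$ requires $2T\eta\ge1/3$.

Multiplication by a fixed integer makes all the functions integer-valued, with values $O(n)$. By the prime number theorem for arithmetic progressions, consecutive admissible values of $n$ have bounded ratio. For every large $N$ we may thus take $n=\Theta(N)$ with at most $N$ irreducibles in $L$. Then $1/\eta=2^{\Omega(N)}$, and both assertions follow. ∎

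## 7. LATTICE POLYHEDRA AND OTHER ORACLES

Since $b-p$ is submodular, Theorem 3 has the following consequence.

COROLLARY. *Over lattices with at most $N$ irreducibles, the worst-case number of evaluations needed to minimize a submodular function is $2^{\Theta(N)}$, for deterministic and for bounded-error randomized algorithms.*

In a Hoffman–Schwartz system the rows are indexed by a lattice and the right-hand side is submodular. The columns satisfy conditions which hold, in particular, for a column of ones. Thus

$$\xi\ge0,\qquad\xi\le b(x)-p(x)\quad(x\in L)$$

defines a lattice polyhedron, and it is nonempty exactly when $p\le b$. Deciding feasibility from evaluations of the right-hand side therefore requires $2^{\Omega(N)}$ steps, already for one variable. For submodular flows on a ring family, evaluations suffice for a polynomial algorithm, by [4] and submodular set function minimization [17]. Our bound does not concern algorithms that are given a separation oracle for the whole system.

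The bound does persist if we supply the direct analogues of the two oracles in Frank's separation algorithm. Consider functions

$$z(x)=\sum_{j\le x}\omega(j)+\sum_{j^*\ge x}\omega^*(j^*),\qquad\omega,\omega^*\ge0,\tag{9}$$

where $j$ ranges over the join-irreducibles and $j^*$ over the meet-irreducibles. On a distributive lattice these are, up to additive constants, exactly the modular functions.

PROPOSITION. *For a monotone pair $(p,b)$ and $z$ as in* (9)*, each of $b-z$ and $-p-z$ can be minimized over any interval of $L$ using a number of evaluations polynomial in $N$. Hence Theorem* 3(b) *remains true, with a smaller $\alpha$, if such minimizations are also allowed as oracle calls.*

*Proof.* Let the interval be $[c',c]$. The function $b'(x)=b(x)-\sum_{j^*\ge x}\omega^*(j^*)$ is nondecreasing and submodular. Consequently

$$J\mapsto b'\Bigl(c'\vee\bigvee J\Bigr)-\sum_{j\in J}\omega(j)$$

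is a submodular set function on the join-irreducibles below $c$. Its value at $J$ is at least $(b-z)(x)$, where $x=c'\vee\bigvee J$. Equality holds if $J$ consists of all join-irreducibles below an element of $[c',c]$. So the two minima coincide, and [17] applies. The statement for $-p-z$ is the same one on the dual lattice. ∎

Thus, in the number of calls needed, the comparison functions matter. Those of the form (9) leave the separation problem exponential, while the unrestricted ones of oracle (B) make it polynomial on every finite lattice.

## REFERENCES

1. J. BALOGH, R. MORRIS, AND W. SAMOTIJ, Independent sets in hypergraphs, *J. Amer. Math. Soc.* **28** (2015), 669–709.
2. S. BOUCHERON, G. LUGOSI, AND P. MASSART, "Concentration Inequalities," Oxford Univ. Press, Oxford, 2013.
3. A. FRANK, An algorithm for submodular functions on graphs, *Ann. Discrete Math.* **16** (1982), 97–120.
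4. A. FRANK, Finding feasible vectors of Edmonds–Giles polyhedra, *J. Combin. Theory Ser. B* **36** (1984), 221–239.
5. S. FUJISHIGE, T. KIRÁLY, K. MAKINO, K. TAKAZAWA, AND S. TANIGAWA, Minimizing submodular functions on diamonds via generalized fractional matroid matchings, *J. Combin. Theory Ser. B* **157** (2022), 294–345.
6. S. FUJISHIGE AND B. PEIS, Lattice polyhedra and submodular flows, *Japan J. Indust. Appl. Math.* **29** (2012), 441–451.
7. J. GERLACH, Recursive sorting in lattices, arXiv:1306.0019, 2013.
8. M. HAMADA AND H. HIRAI, Maximum vanishing subspace problem, CAT(0)-space relaxation, and block-triangularization of partitioned matrix, arXiv:1705.02060, 2017.
9. A. J. HOFFMAN AND D. E. SCHWARTZ, On lattice polyhedra, *in* "Combinatorics, Keszthely 1976," Colloq. Math. Soc. János Bolyai 18, pp. 593–598, North-Holland, Amsterdam, 1978.
10. A. KROKHIN AND B. LAROSE, Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction, *SIAM J. Discrete Math.* **22** (2008), 312–328.
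11. F. KUIVINEN, On the complexity of submodular function minimisation on diamonds, *Discrete Optim.* **8** (2011), 459–477.
12. L. LOVÁSZ, Submodular functions and convexity, *in* "Mathematical Programming: The State of the Art," pp. 235–257, Springer, Berlin, 1983.
13. A. LUBOTZKY, R. PHILLIPS, AND P. SARNAK, Ramanujan graphs, *Combinatorica* **8** (1988), 261–277.
14. R. MIZUTANI, A polynomial time algorithm for minimizing submodular functions on modular lattices, arXiv:2612.47210, 2026.
15. H. NARAYANAN, "Submodular Functions and Electrical Networks," Annals of Discrete Math. 54, North-Holland, Amsterdam, 1997.
16. D. SAXTON AND A. THOMASON, Hypergraph containers, *Invent. Math.* **201** (2015), 925–992.
17. A. SCHRIJVER, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory Ser. B* **80** (2000), 346–355.
18. Z. SVITKINA AND L. FLEISCHER, Submodular approximation: Sampling-based algorithms and lower bounds, *SIAM J. Comput.* **40** (2011), 1715–1737.
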